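# Minimal Adaptation for Robust Stabilization: Batches, Resonances, and Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under worst-case errors, a longer experiment cannot make up for too few redesigns of its input. We study bounded-input experiments for data-driven stabilization that run in $k$ batches, each chosen deterministically from earlier data. We compare their error tolerance with that of an oracle that knows the plant. Fix the dimensions, with at least four states, a bound on the spectral radius, and the ratio of sensor to process errors. On controllable plants whose eigenvalues are at least $h$ away from the unit circle, the best guaranteed fraction of the oracle's tolerance is of order $h^{1/(2k)}$, uniformly in small $h$ and in $k$. Duration $O(k/h)$ attains this order, and no duration improves it. Thus the best predetermined input retains a fraction of order $\sqrt h$, and order $\log(1/h)$ batches are necessary and sufficient for a constant fraction. If eigenvalues may lie on the circle, the same law holds against an oracle limited to $1/h$ steps.

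## I. Introduction

A good experiment spends its input power where the plant responds, and those frequencies are usually unknown. The common remedy is to collect a batch of data, redesign the input, and repeat. With random noise, a long first batch can locate every resonance. With errors that are only bounded in mean square, it cannot, because the error budget grows as fast as the input energy. The number of redesigns then becomes a resource separate from duration.

Peregudin and Dinh [1] introduced a criterion that makes this precise. The *tolerance* of an experiment is the error level up to which every possible record certifies a stabilizing gain. Their benchmark is a *causal oracle*, which knows the plant and may use feedback and any duration. They showed that short predetermined pulse sequences keep a fixed fraction of the oracle's tolerance when the spectrum is bounded and separated near the unit circle. For slow plants, where separation fails, a longer predetermined input restores a fixed fraction if the time scale is known.

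This leaves the general plant, whose eigenvalues may cluster at unknown frequencies and on unknown scales. We determine what can be guaranteed there with any given number of batches.

### A. Principal results

All statements concern controllable plants and deterministic policies. The dimensions, a bound on the spectral radius, and the ratio of the two error bounds are fixed.

- *The batch law.* Suppose there are at least four states and the eigenvalues are at least $h$ away from the unit circle. The best fraction of the oracle's tolerance that $k$ batches can guarantee is of order $h^{1/(2k)}$. Without a spectral gap, it is of order $\tau^{-1/(2k)}$ against an oracle limited to $\tau$ steps. The constants do not depend on $k$.

- *Time does not replace adaptation.* The upper bound holds for every duration and already for stable plants. A logarithmic number of batches is necessary for a constant fraction. It is also sufficient, without knowledge of the plant or the error level.

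- *The oracle at each duration.* One explicit quantity gives the oracle's tolerance, up to constants, at every duration beyond a threshold that depends only on the dimensions. No stability, spectral separation, or matrix-norm bound is needed.

### B. Related work and scope

The criterion of [1] builds on data informativity [3] and on matrix inequalities for noisy records [4]. Exact oracle limits for scalar plants appear in [2], which asks how much robustness is lost without plant knowledge. Online input design shortens error-free experiments [5]. For noisy data, recent online methods keep a certificate-based index from decreasing [6], or reach a prescribed data singular value by raising the input amplitude [7]. Targeted exploration under energy-bounded errors starts from an initial model set [8]. Under stochastic noise, repeated redesign asymptotically matches plant-informed design [9], [10]. To our knowledge, the dependence of worst-case tolerance on the number of redesigns has not been determined. Limits on the number of batches have been studied for bandit problems [11], [12].

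Several tools are borrowed. The search follows the weighting method for questions with erroneous answers [13], with capped weights as in [14]. Bounded signals with prescribed lower bounds on their spectrum come from [15], and we use Nazarov's proof [16]. Combining recorded trajectories linearly is the idea behind the fundamental lemma [17]. We also use a Hankel estimate from [18], and the record margin and a Cayley–Hamilton normalization from [1].

The results concern what the data can certify. The constants are large, and we do not claim that the design is computationally efficient.

Section II fixes the criterion. Section III states the law and the obstruction behind it. Section IV describes the oracle, and Section V constructs the experiment. Section VI gives examples. Proof ideas follow the theorems, and the Appendix contains the full proofs.

### C. Notation

Norms are Euclidean or operator norms unless marked. The unit circle is $\mathbb T$, arc distance on it is $\operatorname{dist}$, and $\|G\|_{\mathbb T}=\max_{z\in\mathbb T}\|G(z)\|$. The imaginary unit is $\mathrm i$, and $[P;Q]$ denotes vertical stacking. Throughout, $M\ge1$ bounds the spectral radius $\rho(A)$. Positive constants $c,C$ may change between lines. They, and the constants in $\asymp$, depend only on $n,m,M$ unless stated otherwise.

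## II. Problem and robustness criterion

We use the setting of [1]. The real plant has $n$ states and $m$ inputs:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \widetilde x_t=x_t+v_t,\qquad x_0=0,\qquad \|u_t\|_\infty\le1. \tag{1}$$
For duration $T$, the matrices $X,U,W$ collect the samples at times $0,\dots,T-1$, and $Y=[x_1\cdots x_T]$. Let $V_-$ and $V_+$ be the first and last $T$ columns of $V=[v_0\cdots v_T]$. The record consists of $\widetilde X=X+V_-$, $\widetilde Y=Y+V_+$, and $U$. At error level $\varepsilon$ and ratio $\kappa\ge0$,
$$\|W\|\le\delta_w=\varepsilon\sqrt T,\qquad \|V\|\le\delta_v=\kappa\varepsilon\sqrt T. \tag{2}$$

A real pair $(A',B')$ is *compatible* if it produces the record under (1) with some errors satisfying (2). A *certificate* for a set of pairs consists of $K$ and $P\succ0$ with $(A'+B'K)^\top P(A'+B'K)\prec P$ throughout the set. A level is *certified* if, for every record that the true plant can generate at that level, the compatible pairs have a certificate. The tolerance $\varepsilon_T^\kappa(\pi;A,B)$ of a policy $\pi$ is the supremum of those $e$ for which all levels below $e$ are certified. Assumptions on the true plant never restrict the compatible pairs.

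### A. Batches and the causal oracle

A *$k$-batch policy* has a fixed duration $T$ and divides each run into at most $k$ consecutive batches. The first batch is fixed in advance. The length and inputs of each later batch are deterministic functions of the observations available when it begins. The state is never reset. We write $\Pi_k$ for these policies, so $\Pi_1$ consists of the predetermined inputs.

With $\pi$ ranging over all deterministic causal policies, put
$$\Gamma_\tau(A,B)=\sup_{T\le\tau}\ \sup_\pi\ \varepsilon_T^0(\pi;A,B),\qquad \Gamma=\sup_\tau\Gamma_\tau. \tag{3}$$
Thus $\Gamma$ is the oracle tolerance of [1], and $\Gamma_\tau$ is its version with a deadline.

### B. Two known facts

**(F1) Small gain** (see [19]). Let $D,E$ be real and $r>0$. There is $P\succ0$ with $(D+\Delta E)^\top P(D+\Delta E)\prec P$ for all real $\|\Delta\|\le r$ if and only if $D$ is Schur and $r\|E(zI-D)^{-1}\|_{\mathbb T}<1$.

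**(F2) Record margin** [1, Lemma 3 and Appendix C]. Let $X,U$ be arbitrary real matrices and $Y=AX+BU$. The set $\{(A',B'):\|Y-A'X-B'U\|\le\delta\}$ has a certificate if and only if
$$\delta<r_{\rm rec}(X,Y)=\min_{\|F\|_F=1,\ \|H\|\le1}\|FX-HFY\|_F, \tag{4}$$
where $F,H\in\mathbb R^{n\times n}$.

In [1] the squared margin is the minimum of $\operatorname{tr}(\Omega[X;Y][X;Y]^\top)$ over $\Omega\succeq0$ with $\operatorname{tr}\Omega_{11}=1$ and $\Omega_{22}\preceq\Omega_{11}$. To obtain (4), factor $\Omega=[F\ F']^\top[F\ F']$. The last constraint says $F'=-HF$ for a contraction $H$. Projecting onto the range of $F$ reduces both matrices to size $n\times n$ without increasing the objective.

## III. The batches needed for competitiveness

For $h\ge0$, let $\mathcal P_h$ be the set of controllable real pairs whose eigenvalues satisfy $|\lambda|\le M$ and $\big||\lambda|-1\big|\ge h$. In particular, $\mathcal P_0$ imposes no gap. Put $\tau_0=2m(n+1)^2(2n+3)$.

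**Theorem 1 (Batch law).** *Fix $n\ge4$, $m\ge1$, $M\ge1$, and $\kappa\ge0$. For all $k\ge1$, $0<h\le1/4$, and $\tau\ge\tau_0$,*
$$\sup_{T,\ \pi\in\Pi_k}\ \inf_{(A,B)\in\mathcal P_h}\ \frac{\varepsilon_T^\kappa(\pi;A,B)}{\Gamma(A,B)}\asymp h^{1/(2k)}, \tag{5}$$
$$\sup_{T,\ \pi\in\Pi_k}\ \inf_{(A,B)\in\mathcal P_0}\ \frac{\varepsilon_T^\kappa(\pi;A,B)}{\Gamma_\tau(A,B)}\asymp \tau^{-1/(2k)}. \tag{6}$$
*The constants depend only on $n,m,M,\kappa$. The lower bounds hold for every $n\ge1$ and are attained with $T\le Ck/h$ and $T\le Ck\tau$, respectively.*

A fraction bounded away from zero on $\mathcal P_h$ therefore requires $k=\Omega(\log(1/h))$, and $k=\lceil\log_2(1/h)\rceil$ provides one. No fixed number of batches is competitive with $\Gamma$ on all of $\mathcal P_0$.

The upper bounds come from two weakly coupled oscillators. Regard $\xi,\eta\in\mathbb C$ as four real states, and let
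$$\xi_{t+1}=\lambda\xi_t+u_{t,1},\qquad \eta_{t+1}=\lambda\eta_t+h\xi_t,\qquad \lambda=(1-h)e^{\mathrm i\omega}, \tag{7}$$
where $|\omega-\pi/2|\le1/3$. If $n>4$, the remaining states store the last $n-4$ values of the first input $u_{t,1}$. The other inputs have no effect.

**Theorem 2 (Hidden resonance).** *Let $n\ge4$ and $0<h\le1/4$. Every plant (7) is stable and controllable, and it satisfies $\Gamma_\tau\ge c$ for $\tau\ge\max\{\tau_0,1/h\}$. For every $k$-batch policy of any duration, there is an $\omega$ for which*
$$\varepsilon_T^\kappa(\pi;A,B)\le23\,h^{1/(2k)}\qquad\text{for all }\kappa\ge0.$$

*Proof idea.* Before batch $j$, the frequency is confined to a band. The batch must put at most about $1/\ell$ of its energy into some sub-band that is $\ell$ times narrower. A disturbance of relative size $\ell^{-1/2}$ makes every resonance in that sub-band look like one broad resonance. With $\ell\approx h^{-1/k}$, this can continue through all $k$ batches. The true resonance is then never strongly excited, so a disturbance of the same size also keeps $\eta$ at zero.

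The resulting record is compatible with an unstabilizable plant. The obstruction therefore remains if the common quadratic certificate is replaced by any other method of guaranteeing stabilization.

## IV. The oracle at a given duration

To match the oracle on every plant, we need to know what it can achieve. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, let $p(z)=\det(zI-A)$, and let $R(z)=\operatorname{adj}(zI-A)$. For $\tau\ge1$ and a matrix polynomial $N$, define
$$p_\tau(z)=\prod_{j=1}^n\Big(|z-\lambda_j|+\frac1\tau\Big),\qquad \|N\|_\tau=\max_{z\in\mathbb T}\frac{\|N(z)\|_F}{p_\tau(z)}. \tag{8}$$
This is the peak gain of $N/p$ when poles are resolved only to accuracy $1/\tau$. The *controllability scale at duration $\tau$* is
$$\gamma_\tau(A,B)=\min_{\|F\|_F=1,\ \|H\|\le1}\big\|(I-zH)FR(z)B\big\|_\tau, \tag{9}$$
with $F,H\in\mathbb R^{n\times n}$. Directly from (8),
$$\gamma_\tau\le\gamma_{s\tau}\le s^n\gamma_\tau\qquad(s\ge1). \tag{10}$$

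**Theorem 3 (Tolerance versus duration).** *Every pair in $\mathcal P_0$ satisfies $\Gamma_\tau\le C\gamma_\tau$ for $\tau\ge1$, and $\Gamma_\tau\ge c\gamma_\tau$ for $\tau\ge\tau_0$. The lower bound is attained by a predetermined input that depends on the plant only through its eigenvalues.*

Up to constants, the oracle's whole advantage is therefore its knowledge of the eigenvalues.

*Proof idea.* A certificate for the oracle's error-free record bounds the closed-loop gain of every state-input combination by its size in the data. We split each combination at a circle of radius about $1+1/\tau$. The inner part has bounded size in the data. The outer part may grow exponentially, but robustness to actuator perturbations already bounds its closed-loop gain. The lower bound is a special case of Theorem 6 below.

## V. An experiment that attains the law

The first $k-1$ batches produce a short list of possible eigenvalue locations. The last batch excites every location on the list.

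### A. Spectral cells

Let $\tau$ be a power of two. For each scale $h\in\{1,1/2,\dots,1/\tau\}$, divide $\mathbb T$ into $1/h$ equal half-open arcs, starting at $1$. These $2\tau-1$ arcs are the *cells*, and the whole circle is the *root*. A cell $\alpha$ has scale $h_\alpha$ and midpoint $\zeta_\alpha$. The midpoints are distinct $2\tau$-th roots of unity, and
$$\operatorname{dist}(\zeta_\alpha,\zeta_\beta)\ge\min\{h_\alpha,h_\beta\}\qquad(\alpha\ne\beta).$$
Write $d(\beta,\alpha)=\operatorname{dist}(\zeta_\beta,\zeta_\alpha)+h_\alpha$.

The *cell of $\lambda\in\mathbb C$* has the largest scale not exceeding $\big||\lambda|-1\big|+1/\tau$ and, unless it is the root, contains $\lambda/|\lambda|$. If this cell $\alpha$ is not the root, then $|\lambda|<2$ and $|\lambda-\zeta_\alpha|+1/\tau\le(2+\pi)h_\alpha$. Hence, for $z\in\mathbb T$,
$$\tfrac16\big(|z-\lambda|+\tfrac1\tau\big)\le\operatorname{dist}(z,\zeta_\alpha)+h_\alpha\le12\big(|z-\lambda|+\tfrac1\tau\big). \tag{11}$$
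For the root and $|\lambda|\le M$, the same holds with $M+2$ in place of $6$.

### B. What one batch reveals

The state may be very large when a batch starts, and an unstable plant has no steady state. The next lemma nevertheless extracts exactly periodic data.

**Lemma 4 (Probing without transients).** *Let $\mu$ be a probability distribution on the $L$-th roots of unity. There is an admissible input batch of length $m(n+1)(2n+3)L$ with the following property. For each actuator $i$, the measurements determine a rotation $\varsigma\in\mathbb T$ with $|\arg\varsigma|<\pi/L$ and orthonormal vectors $\phi_\zeta\in\mathbb C^T$, supported on the batch, such that*
$$\widetilde Y\phi_\zeta=\varsigma\zeta\,\widetilde X\phi_\zeta,\qquad U\phi_\zeta=u_\zeta e_i,\qquad |u_\zeta|^2\ge\frac{L\mu(\zeta)}{400} \tag{12}$$
*for every $L$-th root $\zeta$.*

Let $\mu$ be a positive distribution on a set $\mathcal Q$ of cells, identified with their midpoints, and suppose $\mu\le1/\ell$. Applying Lemma 4 gives a measured response $y_{i\beta}=\widetilde X\phi_{\zeta_\beta}/u_{\zeta_\beta}\in\mathbb C^n$ for each actuator $i$ and cell $\beta$.

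If $\alpha$ is the cell of an eigenvalue, some combination of the states should respond with magnitude about $1/d(\beta,\alpha)$. The *misfit* measures how much input power contradicts this:
$$s(\alpha)=1+\ell\min_{i,\ f\in\mathbb C^n}\ \mu\Big\{\beta:\ |f^\top y_{i\beta}|\,d(\beta,\alpha)\notin\big[\tfrac1{54},54\big]\Big\}. \tag{13}$$

**Lemma 5 (Few cells fit).** *There is $C_1=C_1(n,m)\ge1$ such that, for every such $\mu$ and arbitrary vectors $y_{i\beta}\in\mathbb C^n$,*
$$\sum_{\alpha\in\mathcal Q}\frac{\mu(\alpha)}{s(\alpha)^2}\le\frac{C_1}{\ell}. \tag{14}$$

The lemma assumes nothing about the errors. It holds because $n$ states cannot imitate many different resonances at once.

### C. The design and its guarantee

The design takes $n,m,k$, a power of two $\tau$, and a region $\Lambda\subset\mathbb C$ known to contain the eigenvalues. The choice $\Lambda=\mathbb C$ is allowed. Let $\mathcal Q$ be the set of cells of points of $\Lambda$, and put
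$$Q=|\mathcal Q|<2\tau,\qquad L=2(n+1)\tau,\qquad \ell=\lceil9C_1Q^{1/k}\rceil .$$

1. *Search.* Start with weights $\nu_1\equiv1$ on $\mathcal Q$. For $j=1,\dots,k-1$, choose $t_j>0$ so that $\mu_j=\min\{t_j\nu_j,1\}/\ell$ sums to one. Run the batch of Lemma 4 for $\mu_j$, compute the misfits $s_j$, and set $\nu_{j+1}=\nu_j\,\ell/(C_1s_j^2)$.

2. *List.* Retain the root and all cells with $\nu_k>Q/\ell$.

3. *Excite.* Run the batch of Lemma 4, with $kL$ in place of $L$, for the uniform distribution on the points $\zeta_\alpha e^{\mathrm i\pi jh_\alpha/(n+1)}$, where $0\le j\le n$ and $\alpha$ is retained. These points are $L$-th roots of unity.

If $Q\le\ell$, which includes the case $k=1$, omit the search and retain the root and all of $\mathcal Q$. The design uses neither $\varepsilon$ nor $\kappa$.

**Theorem 6 (Guarantee with $k$ batches).** *This policy has duration $T\le(2k-1)\tau_0\tau$. For every $\kappa\ge0$ and every pair in $\mathcal P_0$ with eigenvalues in $\Lambda$,*
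$$\varepsilon_T^\kappa(\pi;A,B)\ge\frac{c}{1+\kappa}\,Q^{-1/(2k)}\,\gamma_\tau(A,B). \tag{15}$$

*Proof idea.* Every mode is driven with strength at least $c\gamma_\tau$, so the cell of a true eigenvalue has bounded misfit on average over the batches. The errors may spoil some batches completely, but that cell's weight still grows by a factor of order $\ell$ per batch in geometric mean. Lemma 5 prevents more than $\ell$ cells from doing as well. The last batch thus places power of order $1/\ell$ around every eigenvalue. By interpolation, this excites every state-input combination to within a factor of order $\ell^{-1/2}$ of its peak gain.

For fixed $k$, (10) allows $\tau$ to be reduced by the factor $(2k-1)\tau_0$ at constant cost. For $\tau\ge(2k-1)\tau_0$, the law (6) therefore also holds when the policy must meet the oracle's deadline, with constants that now depend on $k$.

## VI. Examples

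In both examples $\kappa$ is fixed, and the constants may depend on it.

### A. An unknown frequency

For the oscillators (7), $\Gamma\asymp1$. The lower bound is in Theorem 2, and the upper bound follows by cancelling the input to $\xi$. The tolerances in the worst case over $\omega$ are as follows.

| Experiment | Tolerance |
|---|---|
| Shortest pulse sequences of [1] | $O(h)$ |
| Best predetermined input, any duration | $\asymp h^{1/2}$ |
| Best $k$-batch policy, any duration | $\asymp h^{1/(2k)}$ |
| Best predetermined input when $\omega$ is known | $\asymp1$ |

The first row follows by cancelling $h\xi_t$ over a bounded number of steps. The others follow from Theorems 2, 3, and 6. Here the time scale $1/h$ is known, so the loss in the middle rows comes entirely from the unknown frequency.

### B. An unknown time scale

Take the slow plant $A_h=\operatorname{diag}(1-h,1-2h)$, $B=[1;1]$ of [1], with $h$ unknown in $[1/\tau,h_0]$. For a small fixed $h_0$, [1, Theorem 7] gives $\Gamma_\tau\asymp\Gamma\asymp1$ on this range. Real eigenvalues occupy at most $2\log_2\tau+1$ cells. Theorems 3 and 6 therefore provide one predetermined input with tolerance $\Omega(1/\sqrt{\log\tau})$ for all these plants.

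No predetermined input has a better order as $\tau\to\infty$. With $q=(1,-1)^\top/\sqrt2$, (4) bounds the margin of the error-free record by $\|q^\top(X-Y)\|$. This signal is the input filtered by
$$\frac{h(1-z)}{\sqrt2\,(z-1+h)(z-1+2h)}.$$
On $\mathbb T$, the squared modulus is at most $C\min\{h/|z-1|,\ |z-1|/h\}^2$, whose sum over dyadic $h$ is bounded. By Parseval's identity, some dyadic $h$ in the range has $r_{\rm rec}^2\le CT/\log\tau$.

## VII. Conclusions

For controllable plants with at least four states and bounded spectral radius, the number of batches determines the order of the best guaranteed fraction of the oracle's tolerance. Each batch can narrow the location of a resonance only by a factor set by the error level, however long it runs. A weighted search achieves this rate for all plants at once, including unstable and defective ones.

We have not determined the law for two or three states, or for a general prior region $\Lambda$. It also remains open whether the factor $k$ in the duration can be removed with constants independent of $k$.

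## Appendix: Proofs

### A. Preliminary estimates

For $\theta=[a;b]\in\mathbb C^{n+m}$, put
$$N_\theta=a^\top RB+p\,b^\top,\qquad \Phi_\theta=N_\theta/p=a^\top(zI-A)^{-1}B+b^\top,\qquad |\theta|_\tau=\|N_\theta\|_\tau .$$
Controllability makes $|\cdot|_\tau$ a norm. For a stabilizing gain $K$, let $G_K=(zI-A-BK)^{-1}$ and $S_K=[I;K]G_K$. Since $(zI-A)G_K=I+BKG_K$,
$$\theta^\top S_K=a^\top(zI-A)^{-1}+\Phi_\theta KG_K. \tag{16}$$

*The scale as a closed-loop margin.* John's ellipsoid theorem gives a real invertible $Z_*=[X_*;U_*]$ with $\|\theta^\top Z_*\|\asymp|\theta|_\tau$ for real $\theta$. Put $Y_*=[A\ B]Z_*$ and $r_*=r_{\rm rec}(X_*,Y_*)$.

We have $FX_*-HFY_*=\Theta Z_*$ with $\Theta=[F-HFA,\ -HFB]$. Since $AR+pI=zR$, the polynomials $N_\theta$ for the rows of $\Theta$ stack to $(I-zH)FRB$. Hence $r_*\asymp\gamma_\tau$.

By (F2), the set $\{[A\ B]+\Delta:\|\Delta Z_*\|\le\delta\}$ has a certificate exactly when $\delta<r_*$. By (F1), it follows that $r_*=\sup_K\|Z_*^{-1}S_K\|_{\mathbb T}^{-1}$, with $K$ stabilizing. Therefore
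$$\gamma_\tau\asymp r_*\asymp\sup_K\ \inf_{0\ne\theta\in\mathbb R^{n+m}}\frac{|\theta|_\tau}{\|\theta^\top S_K\|_{\mathbb T}}>0. \tag{17}$$

*Local estimate.* Let $\deg N\le n$, $z_0\in\mathbb T$, and $1\le r\le1+2/\tau$. Lagrange interpolation at $n+1$ equally spaced points of an arc gives
$$\max_{|z-z_0|\le2/\tau}\|N(z)\|\le C\max_{|s|\le1/\tau}\|N(rz_0e^{\mathrm is})\|. \tag{18}$$
Moreover, $p_\tau(z_0e^{\mathrm is})\le2^np_\tau(z_0)$ for $|s|\le1/\tau$.

*Projection estimate* (cf. [18]). Let $f$ be a scalar rational function without poles on $\mathbb T$. Suppose the negative-power part $f_-=\sum_{j\ge1}f_jz^{-j}$ of its Laurent series has degree at most $n$. The Hankel matrix $(f_{i+j-1})$ has rank at most $n$ and norm at most $\|f\|_{\mathbb T}$. Its diagonal and first superdiagonal contain every $f_j$, and each has absolute sum at most the trace norm. Thus
$$\|f_-\|_{\mathbb T}\le2n\|f\|_{\mathbb T}. \tag{19}$$
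By scaling, the same holds on any circle centered at zero.

### B. Proof of Theorem 3: the oracle ceiling

Fix $T\le\tau$, a causal policy, and a certified level $\varepsilon>0$. Let $Z=[X;U]$ be its error-free data and $K$ the gain of a certificate. For real $\theta$ and $v$, the model $[A\ B]+v\theta^\top$ is compatible whenever $\|v\|\,\|\theta^\top Z\|\le\varepsilon\sqrt T$. So (F1) gives
$$\varepsilon\sqrt T\,\|\theta^\top S_K\|_{\mathbb T}\le\|\theta^\top Z\|. \tag{20}$$
Taking $\theta=[0;e_i]$ for each $i$ yields $\|KG_K\|_{\mathbb T}\le\sqrt m/\varepsilon$.

*Splitting.* Among $n+1$ equally spaced radii in $[1+1/\tau,1+2/\tau]$, some $r$ differs from every $|\lambda_j|$ by at least $1/(2n\tau)$. Then $|p(rz)|\asymp p_\tau(z)$ on $\mathbb T$. Applying (18) with the radii $1$ and $r$ gives
$$|\theta|_\tau\asymp\max_{|z|=r}\|\Phi_\theta(z)\|.$$
Write $a=a_s+a_u$ along the real invariant subspaces of $A^\top$ for the eigenvalues inside and outside this circle. Put $\theta_s=[a_s;0]$ and $\theta_u=[a_u;b]$. On $|z|=r$, the function $\Phi_{\theta_s}$ is the negative-power part of $\Phi_\theta$. By (19), both $\Phi_{\theta_s}$ and $\Phi_{\theta_u}$ are bounded there by $C|\theta|_\tau$.

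*Inner part.* Weight the input and the response by $r^{-t}$ and apply Parseval's identity. Since $r^T\le e^2$,
$$\|\theta_s^\top Z\|\le r^T\sqrt{mT}\max_{|z|=r}\|\Phi_{\theta_s}(z)\|\le C\sqrt T\,|\theta|_\tau .$$
By (20), $\|\theta_s^\top S_K\|_{\mathbb T}\le C|\theta|_\tau/\varepsilon$.

*Outer part.* The functions $a_u^\top(zI-A)^{-1}$ and $\Phi_{\theta_u}$ are analytic for $|z|\le r$. The maximum principle gives $\|\Phi_{\theta_u}\|_{\mathbb T}\le C|\theta|_\tau$. By (16), $\theta_u^\top S_K$ is the negative-power part of $\Phi_{\theta_u}KG_K$ on $\mathbb T$. So (19) gives $\|\theta_u^\top S_K\|_{\mathbb T}\le C|\theta|_\tau/\varepsilon$.

Adding the two parts and using (17) shows $\varepsilon\le C\gamma_\tau$. The lower bound of the theorem is proved in Appendix G. ∎

### C. Proof of Lemma 4

*A bounded signal* (following [16]). Let $\mathbb E$ denote the average over $t$ modulo $L$. For each conjugacy class $\{\zeta,\bar\zeta\}$ of $L$-th roots, let $\chi_j(t)$ be $\operatorname{Re}\zeta^t$ scaled to unit mean square, and let $a_j=\mu(\{\zeta,\bar\zeta\})^{1/2}$. The $\chi_j$ are orthonormal and bounded by $\sqrt2$, so $\mathbb E|\chi_j|\ge1/\sqrt2$.

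Let $\Psi$ be an antiderivative of $\arctan$. Choose the signs in $f=\sum_j\pm a_j\chi_j$ to maximize $\mathbb E\Psi(f)$, and let $f_j$ be $f$ with the $j$-th sign reversed. Taylor's formula, maximality, and the Cauchy–Schwarz inequality give
$$|\mathbb E[\chi_j\arctan f]|\ge a_j\,\mathbb E\frac{\chi_j^2}{1+f^2+f_j^2}\ge a_j\frac{(\mathbb E|\chi_j|)^2}{3}\ge\frac{a_j}6 .$$
Thus $q_t=\frac2\pi\arctan f(t)$ is $L$-periodic and bounded by one. Its coefficients $\widehat q(\zeta)=\mathbb E[q_t\zeta^{-t}]$ satisfy $|\widehat q(\zeta)|\ge\sqrt{\mu(\zeta)}/14$.

*Cancelling the transients.* Put $J=(2n+3)L$. For each actuator $i$, run $n+1$ blocks of length $J$. In block $r=1,\dots,n+1$, apply $q_t\cos(2\pi rt/J)\,e_i$ at local time $0\le t<J$.

Let $d_r\in\mathbb R^n$ be the measured state at the end of block $r$ minus that at its start. By a fixed rule, choose a real unit vector $(c_r)$ with $\sum_rc_rd_r=0$ and an index $r_0$ with $c_{r_0}^2\ge1/(n+1)$. Set $\varsigma=e^{2\pi\mathrm ir_0/J}$, so that $|\arg\varsigma|<\pi/L$.

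For $z=\varsigma\zeta$, let $\phi_\zeta$ equal $c_rz^{-t}/\sqrt J$ at local time $t$ of block $r$, and zero outside these blocks. These vectors are orthonormal. Since $z^J=1$,
$$\widetilde Y\phi_\zeta-z\widetilde X\phi_\zeta=\frac z{\sqrt J}\sum_rc_rd_r=0 .$$
The input of block $r$ occupies only Fourier indices congruent to $\pm r$ modulo $2n+3$. Only block $r_0$ therefore contributes to $U\phi_\zeta$, and $u_\zeta=c_{r_0}\sqrt J\,\widehat q(\zeta)/2$. This gives (12). ∎

### D. Proof of Lemma 5

*Rank claim.* For all $n\ge0$ and $D\ge1$ there is an integer $\mathsf K(n,D)$ with the following property. If a complex matrix $E$ is indexed by at least $\mathsf K(n,D)$ distinct cells and
$$|E_{\beta\alpha}|\,d(\beta,\alpha)\in[1/D,D]\qquad(\beta\ne\alpha), \tag{21}$$
then $\operatorname{rank}E>n$. The diagonal is unrestricted.

For $n=0$, take $\mathsf K=2$. For $n\ge1$, put $r=\lceil12D^4\rceil$ and $\mathsf K(n,D)=\mathsf K(n-1,2D)+4r$. Take a shortest closed arc containing $r+1$ of the midpoints, and let $l$ be its length. Its $l$-neighborhood is covered by four shorter arcs and so contains at most $4r$ midpoints. Let $\mathcal S$ be the set of cells with midpoints outside this neighborhood.

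The arc contains the midpoints of two cells $a\ne b$ at distance at most $l/r$. Label them so that $h_b\le h_a$. The separation of midpoints gives $h_b\le l/r$, so $d(a,b)\le2l/r$. For $\alpha,\beta\in\mathcal S$, both $d(\beta,b)$ and $d(a,\alpha)$ are at least $l$. Hence
$$d(\beta,\alpha)\le d(\beta,b)+l+d(a,\alpha)\le3\,d(\beta,b)\,d(a,\alpha)/l,$$
and therefore
$$\Big|\frac{E_{\beta b}E_{a\alpha}}{E_{ab}}\Big|\le\frac{6D^3}{r\,d(\beta,\alpha)}\le\frac1{2D\,d(\beta,\alpha)}.$$
The Schur complement $(E_{\beta\alpha}-E_{\beta b}E_{a\alpha}/E_{ab})_{\beta,\alpha\in\mathcal S}$ thus satisfies (21) with $2D$. By induction its rank exceeds $n-1$, which proves the claim.

*Mass of the cells that fit.* Let $\mathsf K=\mathsf K(n,54)$, and fix an actuator $i$ and a number $x\ge1$. Let $\mathcal F$ be the set of cells $\alpha$ for which some $f_\alpha$ makes the exceptional set in (13) have mass at most $x/\ell$.

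Suppose $\mu(\mathcal F)>2\mathsf K^2x/\ell$. Draw $\mathsf K$ cells independently from $\mu$ conditioned on $\mathcal F$. For any ordered pair of draws, the probability that the first equals the second or lies in its exceptional set is at most $(1+x)/(\ell\mu(\mathcal F))<1/\mathsf K^2$. Some outcome avoids all these events. For that outcome, $E_{\beta\alpha}=f_\alpha^\top y_{i\beta}$ satisfies (21) with $D=54$ and has rank at most $n$, a contradiction.

Summing over actuators gives $\mu\{s\le x\}\le2m\mathsf K^2x/\ell$. Finally,
$$\sum_\alpha\frac{\mu(\alpha)}{s(\alpha)^2}=\int_0^1\mu\{s\le y^{-1/2}\}\,dy\le\frac{4m\mathsf K^2}{\ell}.$$
Take $C_1=4m\mathsf K^2$. ∎

### E. Proof of Theorem 6

Each search batch has length $\tau_0\tau$, and the last batch has length $k\tau_0\tau$. This gives the duration bound and $T\asymp kL$.

*Step 1: reduction to bounded $\|A\|$.* Let $\mathcal K=[I\ A\ \cdots\ A^{n-1}]$, choose a square $D$ with $DD^\top=\mathcal K\mathcal K^\top$, and use the coordinates $D^{-1}x$. Since $\|D^{-1}\|\le1$, the true and alternative errors still satisfy (2). The relations (12) and the misfits are unchanged, and certificates transform back.

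By Cayley–Hamilton, $A\mathcal K=\mathcal K(J_p\otimes I)$, where $J_p$ is a companion matrix of $p$. Since $D^{-1}\mathcal K$ has orthonormal rows, $\|D^{-1}AD\|\le\|J_p\|\le C$.

We must check that $\gamma_\tau$ decreases by at most a constant factor. Fix a contraction $H$, and put $\mathcal E(F)=\|(I-zH)FRB\|_\tau$. Write $FRB=\sum_{j<n}P_jz^j$, so $P_{n-1}=FB$. Since $p_\tau\le(M+2)^n$, the coefficients $P_0$ and $P_j-HP_{j-1}$ have norm at most $C\mathcal E(F)$. By recursion, $\|FB\|_F\le C\mathcal E(F)$. The identity $AR=zR-pI$ and the bound $|p|\le p_\tau$ now give
$$\mathcal E(FA)\le\mathcal E(F)+2\|FB\|_F\le C\mathcal E(F).$$
Hence $\gamma_\tau\|FA^j\|_F\le\mathcal E(FA^j)\le C\mathcal E(F)$ for $j<n$. Summing squares yields $\gamma_\tau\|FD\|_F\le C\mathcal E(F)$. The scale in the new coordinates is the minimum of $\mathcal E(F)/\|FD\|_F$ over $F\ne0$ and $H$, so it is at least $c\gamma_\tau$.

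We may therefore assume $\|A\|\le C$. Write $\gamma=\gamma_\tau$ and $\delta=\delta_w+\delta_v$. Since $\ell\le CQ^{1/k}$, it suffices to find a certificate for every record with
$$\delta\le c_*\gamma\sqrt{T/\ell}, \tag{22}$$
where $c_*=c_*(n,m,M)$ is small.

*Step 2: error gains.* By (17), some $K$ satisfies $\|\theta^\top S_K\|_{\mathbb T}\le C|\theta|_\tau/\gamma$ for all real $\theta$. This extends to complex $\theta$, because conjugation preserves $|\cdot|_\tau$. Taking $\theta=[0;e_i]$ gives $\|KG_K\|_{\mathbb T}\le C/\gamma$. By (16), $a^\top R=p\,\theta^\top S_K-N_\theta KG_K$. The leading coefficient of $a^\top R$ is $a^\top$, so
$$\|a^\top R\|_\tau+\|a\|\le C|\theta|_\tau/\gamma. \tag{23}$$

If $a^\top A=\lambda a^\top$ and $\|a\|=1$, then $a^\top R=a^\top p/(z-\lambda)$. Applying (23) to $\theta=[a;0]$ shows that
$$|a^\top Be_i|\ge c\gamma\quad\text{for some actuator } i. \tag{24}$$

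Steps 3 and 4 are needed only when the search is run, so they assume $Q>\ell$ and $k\ge2$.

*Step 3: every eigenvalue's cell is retained.* Let $\lambda$ be an eigenvalue whose cell $\alpha$ is not the root. Take $a$ and $i$ from (24), and put
$$b_0=a^\top Be_i,\qquad e=a^\top(W+V_+-\lambda V_-).$$
Then $\|e\|\le3\delta$ and $a^\top\widetilde Y=\lambda a^\top\widetilde X+a^\top BU+e$. In a search batch, write $z_\beta=\varsigma\zeta_\beta$. By (12),
$$(z_\beta-\lambda)\frac{a^\top y_{i\beta}}{b_0}=1+\frac{e\phi_{\zeta_\beta}}{b_0u_{\zeta_\beta}} .$$

The points $z_\beta$ are at least $2/\tau$ apart, so all but at most one satisfy $|z_\beta-\lambda|\ge1/\tau$. For those, $|z_\beta-\zeta_\beta|\le1/\tau$ and (11) give
$$\tfrac16\le d(\beta,\alpha)/|z_\beta-\lambda|\le36 .$$
Such a cell $\beta$ passes the test in (13) with $f=a/b_0$ unless $|e\phi_{\zeta_\beta}|>|b_0u_{\zeta_\beta}|/2$. In that case, (12) and (24) give $\mu_j(\beta)\le C|e\phi_{\zeta_\beta}|^2/(\gamma^2L)$.

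The one omitted cell has mass at most $1/\ell$. The vectors $\phi$ for actuator $i$ are orthonormal across all batches. Bessel's inequality and (22) therefore give
$$\sum_{j=1}^{k-1}s_j(\alpha)\le2(k-1)+\frac{C\ell\delta^2}{\gamma^2L}\le2(k-1)+Cc_*^2k\le3(k-1)$$
for small $c_*$. By the arithmetic–geometric mean inequality,
$$\nu_k(\alpha)\ge\Big(\frac\ell{9C_1}\Big)^{k-1}\ge Q^{(k-1)/k}>\frac Q\ell .$$

*Step 4: the list is short.* Let $\psi(x)=x$ for $0<x\le1$ and $\psi(x)=1+\log x$ for $x>1$. Define
$$\Psi_j=\min_{t>0}\Big\{\sum_{\alpha\in\mathcal Q}\psi\big(t\nu_j(\alpha)\big)-\ell\log t\Big\}.$$
The derivative in $\log t$ is $\sum_\alpha\min\{t\nu_j(\alpha),1\}-\ell$. It is nondecreasing and vanishes at $t_j$, so $t_j$ is a minimizer. In particular, $\Psi_1=\ell+\ell\log(Q/\ell)$.

Concavity gives $\psi(gx)\le\psi(x)+(g-1)\min\{x,1\}$ for $g>0$. Evaluating at $t_j$ and using Lemma 5,
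$$\Psi_{j+1}\le\Psi_j+\ell\sum_\alpha\mu_j(\alpha)\Big(\frac\ell{C_1s_j(\alpha)^2}-1\Big)\le\Psi_j .$$
On the other hand, $\psi(x)\ge\max\{0,1+\log x\}$. If $\ell$ cells had $\nu_k>Q/\ell$, we would get $\Psi_k>\ell+\ell\log(Q/\ell)=\Psi_1$, a contradiction.

Thus, with or without the search, at most $\ell+1$ cells are retained. Every point probed in the last batch has mass at least $c/\ell$, and (12) gives $|u_\zeta|\ge c\sqrt{T/\ell}$ there.

*Step 5: the final frequencies detect every peak.* Fix an actuator, and let $\mathcal Z$ be its set of rotated points $\varsigma\zeta$ probed in the last batch. We claim that every scalar polynomial $N$ of degree at most $n$ satisfies
$$\|N\|_\tau\le C\,m_N,\qquad m_N=\max_{z\in\mathcal Z}\frac{|N(z)|}{p_\tau(z)}. \tag{25}$$

Let $\alpha_0$ be the root, let $\alpha_j$ be the cell of $\lambda_j$, and write $h_j=h_{\alpha_j}$. For each $j$, the set $\mathcal Z$ contains $n+1$ points within arc distance $5h_j$ of $\zeta_{\alpha_j}$ that are at least $2h_j/(n+1)$ apart. Proceeding in order of increasing $h_j$, choose one of them, $z_j$, at distance at least $h_j/(n+1)$ from all earlier choices. This is possible because each earlier choice excludes at most one candidate. Hence $|z_i-z_j|\ge\max\{h_i,h_j\}/(n+1)$ for $i\ne j$.

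By (11), $p_\tau(z)\asymp\prod_{j=0}^n(|z-z_j|+h_j)$ on $\mathbb T$, since the factor with $j=0$ lies in $[1,3]$. In particular, $p_\tau(z_i)\le Ch_i\prod_{j\ne i}|z_i-z_j|$. Lagrange interpolation now gives
$$|N(z)|\le Cm_N\sum_{i=0}^nh_i\prod_{j\ne i}|z-z_j|\le Cm_N\,p_\tau(z),$$
which proves (25).

*Step 6: the certificate.* Fix a real $\theta=[a;b]$. By (25), some actuator $i$ and final frequency $z=\varsigma\zeta$ satisfy $|N_\theta(z)e_i|\ge c|\theta|_\tau p_\tau(z)$. For $\phi=\phi_\zeta$, (1) and (12) give
$$(zI-A)X\phi=Be_iu_\zeta+e',\qquad e'=(W+V_+-zV_-)\phi,\qquad \|e'\|\le2\delta .$$
With $Z=[X;U]$, multiplication by $a^\top R(z)$ yields
$$p(z)\,\theta^\top Z\phi=N_\theta(z)e_iu_\zeta+a^\top R(z)e' .$$
Divide by $p_\tau(z)\ge|p(z)|$ and use (23):
$$\|\theta^\top Z\|\ge\big(c\sqrt{T/\ell}-C\delta/\gamma\big)|\theta|_\tau .$$

Let $(A',B')$ be compatible, with states $X',Y'$ and process errors $W'$. Put $Z'=[X';U]$. Both $\|X'-X\|$ and $\|Y'-Y\|$ are at most $2\delta_v$. The bound on $\|a\|$ in (23), together with (22), gives
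$$\|\theta^\top Z'\|\ge c\sqrt{T/\ell}\,|\theta|_\tau\qquad\text{for all real }\theta,$$
provided $c_*$ is small. For $\Delta=[A'-A,\ B'-B]$,
$$\Delta Z'=(Y'-Y)-A(X'-X)+W-W',$$
which has norm at most $C\delta$. Applying the preceding inequality to each row of $\Delta$ gives
$$\|\Delta Z_*\|\le C\delta\sqrt{\ell/T}\le Cc_*\gamma\le r_*/2$$
for small $c_*$. All compatible pairs therefore lie in a set that has a certificate by Appendix A. ∎

### F. Proof of Theorem 2

*The oracle succeeds.* Put $\tau=1/h$. For real $\theta=[a;b]$, write
$$a^\top x_t=2\operatorname{Re}(a_1\xi_t+a_2\eta_t)+\sum_{j=1}^{n-4}a_j'u_{t-j,1}.$$
The first entry of $\Phi_\theta$ is
$$g(z)=\frac{a_1}{z-\lambda}+\frac{a_2h}{(z-\lambda)^2}+\frac{\bar a_1}{z-\bar\lambda}+\frac{\bar a_2h}{(z-\bar\lambda)^2}+\sum_ja_j'z^{-j}+b_1 .$$
Since $p_\tau(e^{\mathrm i\omega})\le Ch^2$, (18) bounds $|pg|$ by $Ch^2|\theta|_\tau$ on the disc $|z-\lambda|\le h$. There, $p/(z-\lambda)^2=(z-\bar\lambda)^2z^{n-4}$ is bounded away from zero. Cauchy's estimates for $(z-\lambda)^2g$ give $|a_1|+|a_2|\le Ch|\theta|_\tau$. On $|z|=1/2$ we have $|p|\ge c$ and $|pg|\le C|\theta|_\tau$, so $|a'_j|\le C|\theta|_\tau$.

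In particular, $N_\theta=0$ forces $a=0$, so the plant is controllable. With $K=0$,
$$\|\theta^\top S_0\|_{\mathbb T}\le C\big((|a_1|+|a_2|)/h+\|a'\|\big)\le C|\theta|_\tau .$$
By (17), $\gamma_{1/h}\ge c$. The assertion about the oracle follows from (10) and Theorem 3.

*The policy fails.* Any record with zero sensor error and $\eta\equiv0$ has no certificate. Indeed, replacing the second equation of (7) by $\eta_{t+1}=\eta_t$ only deletes rows of the residual, and it gives an unstabilizable compatible pair. It suffices to produce such a record at a small error level.

Put $\ell=(4h)^{-1/k}$. If $\ell<4$, cancel the input to $\xi$. This needs level at most $1\le4h^{1/(2k)}$.

Now let $\ell\ge4$, and put $h_j=\ell^{-j}/4$ and $\omega_0=\pi/2$. We construct the record first and choose the plant afterwards. Missing batches are treated as empty. Once the policy has fixed batch $j$, of length $T_j$, we choose $\omega_j$ with $|\omega_j-\omega_{j-1}|\le h_{j-1}$. During that batch we generate
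$$\xi_{t+1}=\lambda_j\xi_t+u_{t,1},\qquad \eta_{t+1}=0,\qquad \lambda_j=(1-h_j)e^{\mathrm i\omega_j}.$$
The delay states evolve without error.

To choose $\omega_j$, extend the first input of the batch by zeros. Let $F_j(\omega)$ be $h_j^2$ times the total energy of its zero-state response for the pole $(1-h_j)e^{\mathrm i\omega}$. Orthogonality of the functions $e^{\mathrm is\omega}$ gives
$$\int_0^{2\pi}F_j(\omega)\,d\omega\le\frac{2\pi h_j^2T_j}{1-(1-h_j)^2}\le2\pi h_jT_j .$$
The allowed interval has length $2h_{j-1}$, so it contains an $\omega_j$ with $F_j(\omega_j)\le\pi T_j/\ell$.

Let $E_j$ be $h_j^2$ times the energy of $\xi$ from the start of batch $j$, continued forever after the batch with pole $\lambda_j$ and zero input. Put $E_0=0$. A free response from a state $\xi$ contributes $h_j|\xi|^2/(2-h_j)$ to this quantity. The free response at the start of batch $j$ is therefore worth at most $1/\ell$ times the tail counted in $E_{j-1}$. Hence
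$$\sqrt{E_j}\le\tfrac12\sqrt{E_{j-1}}+\sqrt{\pi T_j/\ell}.$$
The triangle inequality in $\mathbb R^k$ gives $\sum_jE_j\le4\pi T/\ell$.

Finally, take the plant (7) with $\omega=\omega_k$, so that $\lambda=\lambda_k$. Summing geometric series gives $|\omega-\pi/2|\le1/3$ and $|\lambda_j-\lambda|\le3h_j$. This plant generates the constructed record if, during batch $j$, the errors in its two equations are $(\lambda_j-\lambda)\xi_t$ and $-h\xi_t$. Thus
$$\|W\|^2\le\|W\|_F^2\le10\sum_jE_j\le40\pi T/\ell .$$
The required level is at most $\sqrt{40\pi}\,(4h)^{1/(2k)}\le23h^{1/(2k)}$. ∎

### G. Completion of the proofs of Theorems 3 and 1

*Lower bound in Theorem 3.* Let $\tau'$ be the largest power of two not exceeding $\tau/\tau_0$. Apply Theorem 6 with $\tau'$, $k=1$, $\kappa=0$, and $\Lambda$ equal to the spectrum of $A$. Then $Q\le n$, the input is predetermined, and its duration is at most $\tau$. By (10), its tolerance is at least $c\gamma_\tau$. ∎

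*Theorem 1.* The upper bounds follow from Theorem 2, with $h=1/\tau$ for (6), since the plants (7) belong to $\mathcal P_h$.

For the lower bound in (6), round $\tau$ up to a power of two and apply Theorem 6 with $\Lambda=\mathbb C$. Then $Q<4\tau$, and (10) and Theorem 3 give the claim.

For (5), let $(A,B)\in\mathcal P_h$. On $\mathbb T$ we have $|z-\lambda_j|+h\le2|z-\lambda_j|$, so $\gamma_\tau\le2^n\gamma_{1/h}$ for every $\tau$. Theorem 3 gives $\Gamma\le C\gamma_{1/h}$. The same design with $1/h$ in place of $\tau$ proves the lower bound. ∎
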